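# ADMM with hard thresholding for zero-norm problems: global convergence under restricted isometry and exact recovery from Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ADMM with a fixed penalty parameter for zero-norm problems with a nonsmooth loss. For sparse solutions of $Ax=b$, the method is the Douglas–Rachford iteration. We prove that it converges linearly to the solution from every starting point, even when the sparsity level is specified exactly, if the projector onto the row space of $A$ is a restricted isometry of scale $\delta\le1/2$ and relative distortion at most $\delta^{3/2}/13$. A distortion of order $\delta^{1/2}$ can already produce a cycle. For the zero-norm regularized problem with a convex, Lipschitz and coercive loss, the ADMM converges to a local minimizer once $A$ is rescaled and the penalty exceeds an explicit threshold. We then prove exact recovery under gross errors for Gaussian designs whose covariance has a bounded diagonal and is bounded below, with a sample size growing like $p^{2/3}$ in the dimension $p$, up to logarithms. For isotropic designs, the $\ell_1$-loss, the zero start and suitable parameters, $O(\alpha^{-2}r\log p)$ observations suffice for an $r$-sparse vector. Here the noise is independent of the design, a fraction $\alpha$ of it vanishes, and the data have polynomial dynamic range.

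**Keywords** Zero-norm problems · ADMM · Douglas–Rachford method · Global convergence · Exact recovery

**Mathematics Subject Classification** 90C26 · 65K05 · 94A12

## 1 Introduction

Given $A\in\mathbb R^{n\times p}$, $b\in\mathbb R^n$, a possibly nonsmooth loss $\vartheta$ and a parameter $\nu>0$, consider
$$\min_{x\in\mathbb R^p}\ \vartheta(Ax-b)+\nu\|x\|_0, \tag{1}$$
together with its constrained counterpart
$$\text{find } x \text{ such that } \|x\|_0\le K \text{ and } \|Ax-b\|_0\le M. \tag{2}$$
Both model the recovery of a sparse vector from observations with gross errors. Both can be written as
$$\min_{x,s,z}\ \{\vartheta(z)+g(s)\ \text{ s.t. }\ Ax-z=b,\ x=s\}, \tag{3}$$
where $g=\nu\|\cdot\|_0$ for (1), while $g$ and $\vartheta$ are indicator functions for (2). One iteration of the alternating direction method of multipliers (ADMM) for (3) consists of a linear solve and two proximal steps, at least one of which is a hard thresholding.

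Zhang, Pan, Bi and Sun [21] studied (1), with a tiny ridge term that we omit. They pointed out that no convergence guarantee for the ADMM was available, and developed a majorization-minimization (MM) method for equivalent surrogates. After observing essentially exact recovery in experiments, they asked which covariances and noises permit it. We address both convergence and exact recovery for the ADMM applied to the zero-norm itself.

### 1.1 Existing related works

The standard theory of nonconvex ADMM controls the multiplier through a block with Lipschitz gradient [12, 16, 19]. Problem (3) has no such block with the required range. Among recent works on nonsmooth blocks, [22] studies KKT cluster points and complexity under a fixed penalty, and [5] develops a safeguarded accelerated variant for cardinality penalties. Barber and Sidky [2] prove approximate convergence of averaged iterates to a target under restricted strong convexity. Their functions are sums of convex and differentiable terms, which excludes the zero-norm.

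For sparse solutions of $Ax=b$, the closest work is by Hesse, Luke and Neumann [10]. They prove global convergence of alternating projections under a restricted isometry condition, but only local convergence of the Douglas–Rachford (DR) method; see also [3]. Global results for the undamped DR method with nonconvex sets concern special geometries, such as a sphere and a line [4]. We know of no global result for sparse recovery.

Other algorithms have well-developed recovery guarantees. These include iterative hard thresholding [6, 11, 13] and convex programs for gross errors [7, 14, 20]. In particular, a sample size of order $\alpha^{-2}r\log p$ is known to suffice for a convex estimator [7]. We do not improve these sample sizes. Our subject is the behavior of the ADMM.

### 1.2 The main contributions

The first and principal contribution is a global convergence theorem for the DR method with sparsity constraints (Theorem 1). It holds for every starting point, under either a restricted eigenvalue condition with an over-specified sparsity level, or a restricted orthogonality condition that allows the exact level. The second case uses a new potential function, which discounts the subspace that the iteration couples with the true support. The admissible distortion shrinks polynomially with the scale of the isometry, and Proposition 3 shows that some polynomial decay is necessary.

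The second contribution is a convergence guarantee for (1) with arbitrary data and any convex, Lipschitz and coercive loss (Theorem 4). It requires the scaling $\|A\|\le1/2$ and a penalty above a threshold that is optimal up to an absolute constant.

The last contribution is exact recovery from Gaussian observations. For (2) with over-specified levels, the ADMM corrects a small constant fraction of adversarial errors from every starting point (Theorem 6). For (1) with the $\ell_1$-loss, the zero start and suitable parameters, it corrects any fixed fraction below one of errors independent of the design (Theorem 7). The covariance needs a bounded diagonal and a positive lower bound, but no further bound on its largest eigenvalue. The sample size grows like $p^{2/3}$ up to logarithms in general, and logarithmically in the isotropic case of Theorem 7.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_\Sigma^2=\langle x,\Sigma x\rangle$, and $|x|_{\rm nz}$ for the smallest nonzero entry of $|x|$, with $|0|_{\rm nz}=\infty$. For an index set $T$, $\mathbb R^T$ is the space of vectors supported on $T$, and $x_T$ is the projection of $x$ onto it. The symbols $\Pi$ and $\mathrm{prox}$ denote projections and proximal mappings. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

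### 2.1 Hard thresholding

Put $\tau=\sqrt{2\nu/\beta}$. The proximal mapping of $\beta^{-1}\nu\|\cdot\|_0$ keeps the entries of magnitude above $\tau$ and deletes those below $\tau$. We delete entries of magnitude exactly $\tau$.

For sparsity constraints, split $\xi\in\mathbb R^N$ into blocks $\xi_{[j]}\in\mathbb R^{N_j}$ and let
$$\mathcal K=\{\xi:\ \|\xi_{[j]}\|_0\le K_j\text{ for all }j\},\qquad 1\le K_j\le N_j.$$
A projection onto $\mathcal K$ keeps $K_j$ entries of largest magnitude in each block, with ties broken arbitrarily. The next lemma uses the counting argument behind the thresholding estimates of [11, 13].

**Lemma 1** *Let $\xi^*\in\mathcal K$ have support $T^*$, and put $r_j=\|\xi^*_{[j]}\|_0$ and $\omega_j=\sqrt{r_j/K_j}$. Let $\xi\in\Pi_{\mathcal K}(w)$, $\eta=w-\xi$ and $f=\xi-\xi_{T^*}$. Then $\langle f,\eta\rangle=0$, and for every $j$,*
$$\|(\eta_{T^*})_{[j]}\|\le\omega_j\|f_{[j]}\|,\qquad (K_j-r_j)\|\eta_{[j]}\|^2\le N_j\|f_{[j]}\|^2 .$$

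**Proof** The supports of $f$ and $\eta$ are disjoint. Suppose that $l\le r_j$ indices of $T^*$ are discarded in block $j$. Then $K_j-r_j+l$ indices outside $T^*$ are kept, so
$$\|f_{[j]}\|^2\ge(K_j-r_j+l)\|\eta_{[j]}\|_\infty^2 .$$
This gives the second inequality. The first follows from $\|(\eta_{T^*})_{[j]}\|^2\le l\|\eta_{[j]}\|_\infty^2$ and $l\le(r_j/K_j)(K_j-r_j+l)$. □

### 2.2 ADMM and its Douglas–Rachford form

The following is the classical ADMM [9] for (3), as in [21, Algorithm 2], with the multipliers divided by $\beta$.

**Algorithm 1** Choose $\beta>0$ and $(s^0,z^0,v^0,u^0)$. For $k=0,1,\dots$, compute
$$\begin{aligned}
x^{k+1}&=\arg\min_x\ \|x-s^k+v^k\|^2+\|Ax-b-z^k+u^k\|^2,\\
s^{k+1}&\in\mathrm{prox}_{g/\beta}(x^{k+1}+v^k),& v^{k+1}&=v^k+x^{k+1}-s^{k+1},\\
z^{k+1}&\in\mathrm{prox}_{\vartheta/\beta}(Ax^{k+1}-b+u^k),& u^{k+1}&=u^k+Ax^{k+1}-b-z^{k+1}.
\end{aligned}$$

We call $(0,-b,0,0)$ the *zero start*. It is the starting point used in [21].

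Put $\xi=(s,z)$, $\eta=(v,u)$, $\mathcal L=\{(x,Ax-b):x\in\mathbb R^p\}$ and $F(\xi)=(g(s)+\vartheta(z))/\beta$. Algorithm 1 becomes
$$w^{k+1}=\Pi_{\mathcal L}(\xi^k-\eta^k)+\eta^k,\qquad \xi^{k+1}\in\mathrm{prox}_F(w^{k+1}),\qquad \eta^{k+1}=w^{k+1}-\xi^{k+1}. \tag{4}$$
This is the DR method, and it makes sense for any affine subspace $\mathcal L\subseteq\mathbb R^N$. Let $P$ be the orthogonal projector whose kernel is the direction space of $\mathcal L$. For Algorithm 1,
$$\ker P=\{(x,Ax)\},\qquad \mathrm{range}\,P=\{(-A^{\mathbb T}u,u)\}.$$

**Lemma 2** *Fix $\xi^*\in\mathcal L$ and $\eta^*\in\mathrm{range}\,P$. Put $e^k=\xi^k-\xi^*$, $\zeta^k=\eta^k-\eta^*$ and $y^k=w^k-\xi^*-\eta^*$. Then*
$$y^{k+1}=(I-P)e^k+P\zeta^k\qquad(k\ge0). \tag{5}$$
*For every orthogonal projector $Q$ commuting with $P$ and every $k\ge1$,*
$$\|Qy^{k+1}\|^2=\|Qy^k\|^2-\|PQe^k\|^2-\|(I-P)Q\zeta^k\|^2-2\langle Qe^k,Q\zeta^k\rangle . \tag{6}$$

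**Proof** Equation (5) follows from $\Pi_{\mathcal L}(\xi^k-\eta^k)=\xi^*+(I-P)(e^k-\eta^k)$. It gives $\|Qy^{k+1}\|^2=\|(I-P)Qe^k\|^2+\|PQ\zeta^k\|^2$. Subtract $\|Qy^k\|^2=\|Qe^k+Q\zeta^k\|^2$. □

For $Q=I$, (6) is the familiar Fejér identity. Its two squared terms add up to
$$D_k:=\|Pe^k\|^2+\|(I-P)\eta^k\|^2=\|w^{k+1}-w^k\|^2 .$$

## 3 Global convergence under sparsity constraints

In this section $F$ is the indicator function of $\mathcal K$, and $\xi^*\in\mathcal L\cap\mathcal K$. With the notation of Lemma 1, call a pair $(a,f)$ *admissible* if $a\in\mathbb R^{T^*}$, $f\in\mathcal K$ and $f_{T^*}=0$. Put $\omega=\max_j\omega_j\le1$.

**Theorem 1** *Suppose that one of the following holds for all admissible $(a,f)$, where $e=a+f$.*

*(i) $\|Pe\|^2\ge\sum_j\delta_j\|e_{[j]}\|^2$, with constants $\omega_j<\delta_j\le1$.*

*(ii) $\delta\|e\|^2\le\|Pe\|^2\le(1-\delta)\|e\|^2$ and $|\langle Pa,f\rangle|\le\chi\|a\|\|f\|$, with constants $\delta>0$ and $\chi\ge0$ such that $\omega\chi\le\delta^{5/2}/12$.*

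*Then, from every starting point, the sequence $\{\xi^k\}$ of (4) converges R-linearly to $\xi^*$, and $\{w^k\}$ converges. In case (i), for all $k\ge1$,*
$$\|w^{k+1}-\xi^*\|^2\le(1-\varrho)\|w^k-\xi^*\|^2,\qquad \varrho=\min_j\frac{(\delta_j-\omega_j)(K_j-r_j)}{4N_j}.$$

**Proof** Take $\eta^*=0$ in Lemma 2. Fix $k\ge1$, drop the index from $e^k$ and $\eta^k$, and write $e=a+f$ with $(a,f)$ admissible. By Lemma 1,
$$-2\langle e,\eta\rangle=-2\langle a,\eta\rangle\le2\sum_j\omega_j\|a_{[j]}\|\|f_{[j]}\|\le\sum_j\omega_j\|e_{[j]}\|^2. \tag{7}$$

**(i)** By (6) and (7),
$$\|y^{k+1}\|^2\le\|y^k\|^2-\sum_j(\delta_j-\omega_j)\|e_{[j]}\|^2.$$
Here $r_j<K_j$, and Lemma 1 gives $\|y^k_{[j]}\|^2\le4N_j\|e_{[j]}\|^2/(K_j-r_j)$. This proves the stated rate. The display also bounds $\|e^k\|$ by a constant multiple of $\|y^k\|$.

**(ii)** We may assume $\omega>0$, since otherwise (i) applies. Put $t=\|(I-P)\eta\|$. From (6) and (7),
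$$\begin{aligned}\|y^{k+1}\|^2-\|y^k\|^2&\le-\delta\|a\|^2-t^2+2\omega\|a\|\|f\|\\
&\le-\frac\delta2\|a\|^2-t^2+\frac{2\omega^2}{\delta}\|f\|^2 .\end{aligned}\tag{8}$$
Thus only the false entries $f$ can increase the distance to $\xi^*$. We construct a second quantity that they decrease.

Let $U_1=P\mathbb R^{T^*}$ and $U_2=(I-P)\mathbb R^{T^*}$. These subspaces are orthogonal. Let $\Pi_1,\Pi_2$ be their projectors, and put $Q=I-\Pi_1-\Pi_2$. The space $U_1\oplus U_2$ is invariant under $P$ and contains $\mathbb R^{T^*}$. Hence $Q$ commutes with $P$, and $Qe=Qf$. Moreover, $PQf=Pf-\Pi_1Pf=P(f-a')$ for some $a'\in\mathbb R^{T^*}$, so
$$\|PQf\|^2\ge\delta\|f\|^2. \tag{9}$$

For every $a'\in\mathbb R^{T^*}$, both $Pa'$ and $(I-P)a'$ have norm at least $\sqrt\delta\|a'\|$. Furthermore,
$$|\langle(I-P)a',f\rangle|=|\langle Pa',f\rangle|\le\chi\|a'\|\|f\|,$$
$$|\langle Pa',\eta\rangle|=|\langle a',\eta\rangle-\langle a',(I-P)\eta\rangle|\le\|a'\|(\omega\|f\|+t).$$
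It follows that
$$\|\Pi_1f\|,\ \|\Pi_2f\|\le\frac{\chi\|f\|}{\sqrt\delta},\qquad\|\Pi_1\eta\|\le\frac{\omega\|f\|+t}{\sqrt\delta},\qquad\|\Pi_2\eta\|\le t .$$
Since $\langle f,\eta\rangle=0$, we have $-\langle Qf,Q\eta\rangle=\langle\Pi_1f,\Pi_1\eta\rangle+\langle\Pi_2f,\Pi_2\eta\rangle$. Therefore (6) and (9) give
$$\|Qy^{k+1}\|^2-\|Qy^k\|^2\le-\Big(\delta-\frac{2\chi\omega}\delta\Big)\|f\|^2+\frac{4\chi}\delta\|f\|\,t. \tag{10}$$

Define $\Psi_k=\|Qy^k\|^2+\lambda\|y^k\|^2$ with $\lambda=\delta^2/(8\omega^2)$. The last term of (10) is at most $\lambda t^2+32\chi^2\omega^2\delta^{-4}\|f\|^2$. By assumption, $2\chi\omega/\delta\le\delta/6$ and $32\chi^2\omega^2\delta^{-4}\le2\delta/9$. Adding $\lambda$ times (8) to (10), and using $1-\frac14-\frac16-\frac29>\frac13$, we obtain
$$\Psi_{k+1}\le\Psi_k-\frac{\lambda\delta}2\|a\|^2-\frac\delta3\|f\|^2 .$$
Hence $e^k\to0$.

It remains to prove the rate. For large $k$, the support of $\xi^k$ contains $T^*$. Then $\eta^k_{T^*}=0$, and $f$ vanishes in every block with $K_j=r_j$. Let $Z$ be the space of those $\eta'\in\mathrm{range}\,P$ that vanish on $T^*$ and on every block with $K_j>r_j$. For $\eta'\in Z$ we have $\langle e^k,\eta^k-\eta'\rangle=0$, so Lemma 2 with $\eta^*=\eta'$ gives
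$$\|y^{k+1}-\eta'\|^2=\|y^k-\eta'\|^2-D_k .$$
The distance to $Z$ is bounded by a constant times the residual of the linear equations defining $Z$. Together with Lemma 1 and $\delta\|e^k\|^2\le D_k$, this gives $\mathrm{dist}(y^k,Z)^2\le\gamma D_k$ with $\gamma$ independent of $k$. Thus $\mathrm{dist}(y^k,Z)^2$ decays geometrically. So does $D_k\le\mathrm{dist}(y^k,Z)^2$, which proves the claim. □

**Corollary 2** *Let $\mathcal L=\{x:Ax=b\}$ contain a vector $x^*$ with $\|x^*\|_0\le K$, and let $\mathcal K=\{x:\|x\|_0\le K\}$. Suppose that $P=A^\dagger A$ satisfies*
$$(1-\varepsilon)\delta\|x\|^2\le\|Px\|^2\le(1+\varepsilon)\delta\|x\|^2\quad\text{whenever }\|x\|_0\le2K, \tag{11}$$
*where $0<\delta\le1/2$ and $\varepsilon\le\delta^{3/2}/13$. Then $\xi^k\to x^*$ R-linearly from every starting point.*

**Proof** By polarization, the inequalities in Theorem 1(ii) hold with $(1-\varepsilon)\delta$ in place of $\delta$ and with $\chi=\varepsilon\delta$. Since $(1-\varepsilon)^{5/2}\ge12/13$, the condition on $\omega\chi$ holds as well. □

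**Remark 1** If $A$ is standard Gaussian and $n\le p/2$, then $P$ is a uniformly random projector. It satisfies (11) with $\delta=n/p$, with probability at least $1-2\exp(-c\varepsilon^2n)$, once $n\ge C\varepsilon^{-2}K\log(3p/K)$ [1, 18]. Corollary 2 therefore applies when $n^4\ge CKp^3\log(3p/K)$. For any fixed ratio $n/p\le1/2$, this permits $K$ proportional to $n$.

For iterative hard thresholding, a small fixed distortion is sufficient [6]. The next result, proved in Appendix A, shows that this is false for the DR method.

**Proposition 3** *There are arbitrarily small $\delta>0$ for which some $A$, $K$ and $K$-sparse $x^*$ have the following properties. Condition (11) holds with $\varepsilon\le C\sqrt\delta$, and (4) with $b=Ax^*$ has a periodic orbit. For an open set of starting points, no $\xi^k$ with $k\ge1$ has a nonzero entry on the support of $x^*$.*

## 4 ADMM for the zero-norm regularized problem

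We now take $g=\nu\|\cdot\|_0$ and a convex loss $\vartheta$, so that $\beta u^k\in\partial\vartheta(z^k)$ for $k\ge1$.

### 4.1 Convergence for arbitrary data

Replacing $(A,b,\vartheta)$ by $(tA,tb,\vartheta(\cdot/t))$ leaves (1) unchanged. It only changes the relative weight of the two constraints in (3). Hence one can always arrange that $\|A\|\le1/2$.

**Lemma 3** *Let $\|A\|\le1/2$ and $d^{k+1}=x^{k+1}+v^k-s^k$. For any $g$ and all $k\ge1$,*
$$\|d^{k+1}\|\le\tfrac15\big(2\|v^k\|+\|v^{k-1}\|\big)+\|A\|\,\|2u^k-u^{k-1}\| .$$

**Proof** Insert $s^k=x^k-v^k+v^{k-1}$ and $z^k=Ax^k-b-u^k+u^{k-1}$ into the normal equations for $x^{k+1}$. This gives
$$(I+A^{\mathbb T}A)d^{k+1}=A^{\mathbb T}A(2v^k-v^{k-1})-A^{\mathbb T}(2u^k-u^{k-1}).$$
Now use $\|(I+A^{\mathbb T}A)^{-1}A^{\mathbb T}A\|\le1/5$. □

**Theorem 4** *Let $\vartheta$ be convex, coercive and $L$-Lipschitz. Suppose that $\|A\|\le1/2$ and $\beta\ge450\|A\|^2L^2/\nu$. Then Algorithm 1 converges from every starting point, the support of $s^k$ is eventually constant, and $\lim s^k$ is a local minimizer of (1).*

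**Proof** An entry that joins the support at step $k+1$ has $|d^{k+1}_i|\ge\tau$. An entry that leaves has $|v^{k+1}_i|\le\tau$. An entry that stays zero has $v_i^{k+1}=d_i^{k+1}$. Since $v^{k+1}$ vanishes on the new support,
$$\tau^2(\|s^{k+1}\|_0-\|s^k\|_0)+\|v^{k+1}\|^2\le\|d^{k+1}\|^2. \tag{12}$$
Put $m_k=\max\{\|v^k\|,\tau/2\}$ and $\mu_k=\big((2m_k^2+m_{k-1}^2)/3\big)^{1/2}$. For $k\ge2$ we have $\|A\|\|2u^k-u^{k-1}\|\le3\|A\|L/\beta\le\tau/10$, so Lemma 3 gives $\|d^{k+1}\|\le\frac45\mu_k$. For $\Phi_k=\tau^2\|s^k\|_0+m_k^2+m_{k-1}^2/3$,
$$\Phi_{k+1}-\Phi_k=\tau^2(\|s^{k+1}\|_0-\|s^k\|_0)+m_{k+1}^2-\mu_k^2 .$$
If no entry joins, this is nonpositive: use $\mu_k\ge\tau/2$ when $m_{k+1}=\tau/2$, and (12) otherwise. If an entry joins, then $\|d^{k+1}\|\ge\tau$, and (12) gives
$$\Phi_{k+1}-\Phi_k\le\tfrac14\tau^2+\|d^{k+1}\|^2-\mu_k^2\le-\tfrac5{16}\tau^2 .$$
Thus entries join only finitely often, and the support is eventually a fixed set $S$.

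From then on, the iteration is the convex DR method for minimizing $\vartheta(Ax-b)$ over $\mathbb R^S$. This problem has a primal-dual solution because $\vartheta$ is finite and coercive, so the iterates converge to one [8]. The limit $\bar x$ has support $S$, since nonzero entries have magnitude at least $\tau$. A nearby point either has support $S$ and no smaller loss, or pays at least $\nu$ more in the regularizer. By continuity of the loss, $\bar x$ is a local minimizer. □

**Remark 2** The order of the threshold is necessary. Take $n=p=1$, $A=1/2$, $\vartheta=|\cdot|$, $b=\tau/4$ and $\beta<\|A\|^2L^2/(2\nu)$. A fixed point with $s\ne0$ would have $s=\tau/2$, and one with $s=0$ would have $|v|=1/(2\beta)>\tau$. Both are impossible.

On the other hand, in the regime of Theorem 4, $s=0$ is part of a fixed point. Recovery needs other parameters and a different argument.

### 4.2 Convergence to the true vector

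Let $\vartheta=\|\cdot\|_1$ and $b=Ax^*+\varpi$, where $x^*$ has support $S^*$ of size $r\ge1$. Put $\mathcal J=\{i:\varpi_i=0\}$, $n_0=|\mathcal J|\ge1$ and $\xi^*=(x^*,-\varpi)$. A *certificate* is a vector $u^\circ$ with
$$u_i^\circ=-\mathrm{sign}(\varpi_i)\ \ (i\notin\mathcal J),\qquad\|u^\circ_{\mathcal J}\|_\infty\le\tfrac12,\qquad(A^{\mathbb T}u^\circ)_{S^*}=0 .$$
Given a certificate, set $\eta^*=(v^*,u^*)=(-A^{\mathbb T}u^\circ,u^\circ)/\beta$.

For $\Omega\supseteq S^*$, the *iteration restricted to $\Omega$* also sets $s^{k+1}_j=0$ for $j\notin\Omega$. When $\Omega=\{1,\dots,p\}$, it is Algorithm 1. As in [2], we evaluate a Fejér inequality at the statistical target.

**Proposition 5** *Consider the iteration restricted to $\Omega$, and let a certificate be given. Put $R=\|y^1\|$ and $\sigma=\|v^*_\Omega\|_\infty$, and let $K\ge\min\{|\Omega|,r+4R^2/\tau^2\}$. Suppose that, for some $\delta\in(0,1]$,*
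$$\sqrt\delta\,\|e_s\|\le\|Pe\|+n_0^{-1/2}\|(e_z)_{\mathcal J}\|_1\quad\text{for all }e=(e_s,e_z)\text{ with }\|e_s\|_0\le K, \tag{13}$$
$$\frac\tau{|x^*|_{\rm nz}}+\frac\sigma\tau\le\frac\delta{16},\qquad\tau\sqrt r+\sigma\sqrt K\le\frac{\sqrt{\delta n_0}}{8\beta}. \tag{14}$$
*Then $\Gamma_k:=D_k+2\langle u^k-u^*,e^k_z\rangle$ is nonnegative and $\sum_{k\ge1}\Gamma_k\le2R^2$. Moreover $s^k\to x^*$, and $s^k$ has support $S^*$ for all large $k$.*

**Proof** Suppose inductively that $\|y^k\|\le R$. Each nonzero entry of $s^k$ outside $S^*$ gives an entry of $y^k$ of magnitude at least $\tau-\sigma\ge\tau/2$. Hence $\|e_s^k\|_0\le K$.

Each coordinate contributes a nonnegative term to $\langle u^k-u^*,e_z^k\rangle$, and $i\in\mathcal J$ contributes at least $|z_i^k|/(2\beta)$. By (13),
$$\Gamma_k\ge\|Pe^k\|^2+\frac{\|(e_z^k)_{\mathcal J}\|_1}\beta\ge\min\Big\{\frac\delta4\|e_s^k\|^2,\ \frac{\sqrt{\delta n_0}}{2\beta}\|e_s^k\|\Big\}. \tag{15}$$
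Let $T=S^*\setminus\mathrm{supp}\,s^k$ and $T'=\mathrm{supp}\,s^k\setminus S^*$. Since $\langle v^k,s^k\rangle=\langle v^*,x^*\rangle=0$,
$$-\langle v^k-v^*,e_s^k\rangle\le\tau\|x^*_T\|_1+\sigma\|s^k_{T'}\|_1 .$$
Here
$$\|x_T^*\|_1\le\min\Big\{\frac{\|e_s^k\|^2}{|x^*|_{\rm nz}},\sqrt r\|e_s^k\|\Big\},\qquad\|s^k_{T'}\|_1\le\min\Big\{\frac{\|e_s^k\|^2}\tau,\sqrt K\|e_s^k\|\Big\}.$$
By (14) and (15), $-2\langle v^k-v^*,e_s^k\rangle\le\Gamma_k/2$. Now (6) gives $\|y^{k+1}\|^2\le\|y^k\|^2-\Gamma_k/2$. This closes the induction and bounds the sum. Then (15) yields $s^k\to x^*$. The support is identified because nonzero entries have magnitude at least $\tau$. □

## 5 Exact recovery from Gaussian observations

**Assumption 1** We have $n\le p$ and $A=G/(6\sqrt p)$. The rows of $G$ are independent $N(0,\Sigma)$ vectors, where $\Sigma_{jj}\le1$ and $\Sigma\succeq\kappa I$ with $\kappa>0$.

The factor $6\sqrt p$ is a rescaling as in Sect. 4.1. All five covariance models in [21, Sect. 5.3.3] satisfy the assumption with $\kappa=1/9$. This includes the equicorrelated ones, whose largest eigenvalue is of order $p$. The next two lemmas are proved in Appendix B.

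**Lemma 4** *Let $\mathcal J$ be a fixed set of $n_0$ rows, and let $1\le K\le p$ satisfy $K\log(3p/K)\le c\kappa n_0$. With probability at least $1-2\exp(-cn_0)$, every $x=a+h$ with $\|a\|_0\le K$ satisfies*
$$\sqrt\kappa\|a\|+\|x\|_\Sigma\le C\sqrt{p/n_0}\,\big(n_0^{-1/2}\|(Ax)_{\mathcal J}\|_1+\|h\|\big), \tag{16}$$
$$\|(Ax)_{\mathcal J}\|\le C\sqrt{n_0/p}\,\big(\sqrt\kappa\|a\|+\|x\|_\Sigma\big)+C\|h\|. \tag{17}$$

Given $e=(e_s,e_z)$, write $Pe=-(h,h')$ and $x=e_s+h$. Then $Ax=e_z+h'$. If $\|e_s\|_0\le K$, inequality (16) gives
$$\sqrt\kappa\|e_s\|+\|x\|_\Sigma\le C\sqrt{p/n_0}\,\big(n_0^{-1/2}\|(e_z)_{\mathcal J}\|_1+\|Pe\|\big). \tag{18}$$
Hence (13) holds with $\delta=c_1\kappa n_0/p$, for an absolute constant $c_1\le1$ that we now fix.

**Lemma 5** *Let $x^*$ and $\varpi$ be fixed as in Sect. 4.2, with $\kappa n_0^2\ge Crn\log p$. With probability at least $1-C/p$, there is a certificate satisfying $\|A^{\mathbb T}u^\circ\|_\infty\le C\sqrt{n\log p/p}$.*

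### 5.1 Adversarial errors and arbitrary starting points

**Theorem 6** *Under Assumption 1, let $1\le K\le n$, $K\log(3p/K)\le c\kappa n$ and $1\le M\le cn$. With probability at least $1-C\exp(-cn)$, the following holds simultaneously for all $x^*$ and $\varpi$ with*
$$\|x^*\|_0\le c(\kappa n/p)^2K,\qquad\|\varpi\|_0\le cM .$$
*For $b=Ax^*+\varpi$, Algorithm 1 applied to (2) satisfies $s^k\to x^*$ from every starting point. The rate in Theorem 1(i) holds with $\varrho\ge c\min\{\kappa nK/p^2,M/n\}$.*

**Proof** Apply Lemma 4, with sparsity $2K$, to the set of all rows and to every set of $n-2M$ rows. Since $\binom n{2M}\le\exp(2M\log(3n/(2M)))$ and $M/n$ is small, the union bound gives the stated probability.

Let $e$ come from an admissible pair for $\xi^*=(x^*,-\varpi)$. Choose $n-2M$ rows on which $e_z$ vanishes. By (18),
$$\sqrt\kappa\|e_s\|+\|x\|_\Sigma\le C\sqrt{p/n}\,\|Pe\|.$$
Inequality (17) for all rows then gives $\|e_z\|\le\|Ax\|+\|h'\|\le C\|Pe\|$. So the inequality in Theorem 1(i) holds with $\delta_1=c\kappa n/p$ and $\delta_2=c$. The sparsity assumptions ensure $\omega_j\le\delta_j/2$. □

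With the largest admissible $K$ and $M$, Theorem 6 recovers every $r$-sparse vector from $cn$ adversarial errors whenever $\kappa^3n^3\ge Crp^2\log p$.

### 5.2 Dense errors and the zero start

Now let $x^*\neq0$ and $\varpi$ be fixed independently of $A$, and put $\alpha=n_0/n>0$. No distributional assumption is made on the nonzero errors. Given $0<x_0\le|x^*|_{\rm nz}$ and $\bar r\ge r$, set
$$\delta=\frac{c_1\kappa n_0}p,\qquad\tau=\frac{\delta x_0}{32},\qquad\beta=\frac1{16\tau}\sqrt{\frac{\delta n_0}{\bar r}},\qquad\nu=\frac{\beta\tau^2}2. \tag{19}$$

**Theorem 7** *Under Assumption 1, run Algorithm 1 for (1) with $\vartheta=\|\cdot\|_1$, the parameters (19) and the zero start. Suppose that one of the following holds.*

*(i) $\bar r\ge\big(\|x^*\|^2+\frac np\|x^*\|_\Sigma^2\big)/x_0^2$ and $\kappa^3\alpha^4n^3\ge C\bar rp^2\log^2p$.*

*(ii) $\Sigma=I$, $\kappa=1$ and $\alpha^2n\ge C\bar r\log\Lambda$, where $\Lambda=p+\|x^*\|/x_0+x_0/|\varpi|_{\rm nz}$.*

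*Then, with probability at least $1-C/p$, $s^k\to x^*$ and $s^k$ has support $S^*$ for all large $k$.*

**Proof** In both cases Lemma 5 supplies a certificate. The zero start has $e^0=-(x^*,Ax^*)\in\ker P$, so (5) gives
$$R^2=\|x^*\|^2+\|Ax^*\|^2+\|\eta^*\|^2 .$$
By (19), the conditions (14) hold as soon as
$$\sigma\le\delta\tau/32\quad\text{and}\quad\sigma\sqrt K\le\tau\sqrt{\bar r}. \tag{20}$$

**(i)** Take $\Omega=\{1,\dots,p\}$ and put $\iota^2=n\log p/(\kappa n_0^2)$. By Lemma 5 and $n/n_0\le1/\delta$,
$$\sigma\le C\tau\iota\sqrt{\bar r},\qquad\|\eta^*\|^2\le C\beta^{-2}n\log p\le C\tau^2\delta^{-2}\bar r\log p .$$
Also, $\|Ax^*\|^2\le\frac np\|x^*\|_\Sigma^2$ except with probability $\exp(-cn)$. We may therefore take $K=\lceil C\delta^{-2}\bar r\log p\rceil$. The sample size condition makes
$$\iota^2K\le C\bar rp^2\log^2p\,/(\kappa^3\alpha^4n^3)$$
smaller than any prescribed absolute constant. This implies (20) and $K\log(3p/K)\le c\kappa n_0$. Lemma 4 gives (13), and Proposition 5 applies.

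**(ii)** We study the iteration restricted to $S^*$ and show that it coincides with Algorithm 1. A comparison with a restricted run was used for greedy pursuit in [17]. Here the run is infinite, and the linear solve involves every column of $A$.

For $\Omega=S^*$ we have $\sigma=0$ and may take $K=r$. By Lemma 4, Proposition 5 applies. We also work on the event $\|A\|\le1/2$, which fails with probability at most $\exp(-p/2)$. Write $w^k=(w_s^k,w_z^k)$. It remains to prove that $|(w_s^k)_j|<\tau$ for all $k\ge1$ and $j\notin S^*$. For these indices, $(w_s^k)_j=v^k_j=d_j^k$.

*Step 1: a uniform bound.* We have $v^0=v^1=0$, $\|u^k\|\le\sqrt n/\beta$ and
$$\|v^{k+1}\|\le\|d^{k+1}\|+\tau\sqrt r\le\|d^{k+1}\|+\frac{\sqrt n}{16\beta}.$$
Lemma 3 and induction give $\|v^k\|\le4\sqrt n/\beta$ for all $k$.

*Step 2: the run is trapped after polynomially many steps.* By homogeneity assume $x_0=1$, and write $X\lesssim Y$ for $X\le\Lambda^CY$. Then $R$, $\beta^{\pm1}$, $\tau^{-1}$, $\delta^{-1}$ and $|\varpi|_{\rm nz}^{-1}$ are all $\lesssim1$. Let $\epsilon=\Lambda^{-C_0}$ for a sufficiently large absolute constant $C_0$.

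By Proposition 5, there is $k_0\le1+2R^2/\epsilon^2$ with $\Gamma_{k_0}\le\epsilon^2$. Omit the index $k_0$. Then
$$\|Pe\|\le\epsilon,\qquad\|(I-P)\eta\|\le\epsilon,\qquad\|(e_z)_{\mathcal J}\|_1\le\beta\epsilon^2 .$$
The first two bounds give $\|Ae_s-e_z\|\le2\epsilon$ and $\|v+A^{\mathbb T}u\|\le2\epsilon$. With (13), we obtain $\|e\|\lesssim\epsilon$. Hence $s$ has support $S^*$ and $v_{S^*}=0$.

If $i\notin\mathcal J$ and $u_i\ne u_i^*$, then $z_i$ is zero or has the sign of $\varpi_i$. Therefore $(u_i-u_i^*)(e_z)_i\ge|u_i-u_i^*||\varpi_i|$. Let $\tilde u$ agree with $u$ on $\mathcal J$ and with $u^*$ elsewhere. It follows that
$$\|\tilde u-u\|\lesssim\epsilon,\qquad\|(A^{\mathbb T}\tilde u)_{S^*}\|\lesssim\epsilon .$$
Applying (13) to $(x,Ax)$ gives $\|(Ax)_{\mathcal J}\|_1\ge\sqrt{\delta n_0}\|x\|$ on $\mathbb R^{S^*}$. By duality, there is $h\in\mathbb R^{\mathcal J}$ with $(A^{\mathbb T}(\tilde u+h))_{S^*}=0$ and $\|h\|_\infty\lesssim\epsilon$. Put
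$$\lambda=2\beta\|h\|_\infty\le1,\qquad u'=(1-\lambda)(\tilde u+h)+\lambda u^*,\qquad\eta'=(-A^{\mathbb T}u',u').$$
Then $\beta u'\in\partial\vartheta(-\varpi)$, $(A^{\mathbb T}u')_{S^*}=0$ and $\|w^{k_0}-\xi^*-\eta'\|\lesssim\epsilon$. By the choice of $C_0$, this distance is at most $\tau/5$.

Whenever $\|w^k-\xi^*-\eta'\|\le\tau/5$, all entries on $S^*$ survive the thresholding. The $s$-block then contributes zero to $\langle e^k,\eta^k-\eta'\rangle$, and the $z$-block contributes a nonnegative amount. By (6), the distance to $\xi^*+\eta'$ does not increase. Thus
$$\|w^k-w^{k_0}\|\le2\tau/5\quad\text{for all }k\ge k_0, \tag{21}$$
where $k_0$ is at most a deterministic number $\bar k\le\Lambda^C$.

*Step 3: no false entry appears.* Let $O$ be an orthogonal matrix that fixes $\mathbb R^{S^*}$ pointwise. Replacing $A$ by $AO$ preserves $b$ and the law of $A$. In the restricted run it replaces $v^k$ by $O^{\mathbb T}v^k$. Hence the part of $v^k$ outside $S^*$ has a rotation-invariant law, in dimension $p-r\ge p/2$.

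Use the tail bound for a coordinate of a uniform unit vector, and take a union bound. Except with probability $1/p$, all $k\le\bar k$ and $j\notin S^*$ satisfy $|v^k_j|\le C\sqrt{\log\Lambda/p}\,\|v^k\|$. By Step 1 and (19),
$$|v_j^k|\le C\tau\sqrt{\frac{\bar r\log\Lambda}{\alpha^2n}}\le\frac\tau2 .$$
With (21), $|(w_s^k)_j|\le9\tau/10$ for all $k\ge1$ and $j\notin S^*$. So the two iterations coincide. □

## 6 Conclusions

We proved that the DR method with hard thresholding finds the sparse solution from every starting point when the restricted distortion is at most $\delta^{3/2}/13$, and that it can cycle at distortion of order $\delta^{1/2}$. For the zero-norm regularized problem, we obtained convergence of the scaled ADMM for convex, Lipschitz and coercive losses, and exact recovery under the Gaussian assumptions of Sect. 5.

The critical exponent between $1/2$ and $3/2$ is not determined. We do not know whether Theorem 4 holds without rescaling $A$, or whether Theorem 7(ii) extends to correlated designs. The cycle in Proposition 3 uses a constructed matrix, so it gives no lower bound for Gaussian designs. Our recovery results concern the ADMM and do not characterize the limit of the MM method of [21].

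## Appendix A: Proof of Proposition 3

By (5), it suffices to construct periodic sequences $\xi^k$ and $q^k\in\mathrm{range}\,P$ such that
$$q^{k+1}=q^k-P(2\xi^k-\xi^{k-1}-x^*),\qquad\{\xi^k\}=\Pi_{\mathcal K}(\xi^{k-1}+q^k). \tag{A1}$$
Indeed, $w^k=\xi^{k-1}+q^k$ is then an orbit of (4). Let $K$ be large, and put $\theta=\pi/(K+\frac32)$, $\delta=\sin^2\theta$ and $m=2K^2$. In Steps 1 and 2, asymptotic notation refers to $K\to\infty$.

*Step 1: a scalar orbit.* For $t\ge0$ define
$$\varphi_t=\frac{\cos^{t-1}\theta\,\sin t\theta}{\sin\theta},\qquad\gamma_t=1-\cos^{t-1}\theta\,\cos((t-1)\theta).$$
Both $\varphi$ and $1-\gamma$ solve $X_{t+1}=(1-\delta)(2X_t-X_{t-1})$. Also $\varphi_0=\gamma_0=\gamma_1=0$, $\varphi_1=1$, $0\le\gamma_t\le2$, and
$$\varphi_{t+1}-\varphi_t=\cos^{t-1}\theta\,\cos((t+1)\theta),\qquad\gamma_{t+1}-\gamma_t=\delta\varphi_t .$$
Put
$$\rho=\frac{\sum_{t=1}^K\varphi_t}{m-\sum_{t=1}^K\gamma_t},\qquad\tilde a_t=\varphi_t+\rho\gamma_t .$$
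Then $\rho\to\pi^{-2}$, $\varphi_K\to3/2$ and $\varphi_{K+1}\to1/2$. Since $\varphi$ is log-concave on $[1,K]$, for large $K$ we have
$$\tilde a_t\ge1\quad(1\le t\le K),\qquad0<\tilde a_{K+1}<1. \tag{A2}$$

Let $a$ be the $m$-periodic sequence equal to $\tilde a_t$ for $1\le t\le K$ and to zero for $K<t\le m$. Define
$$\psi_1=1,\qquad\psi_{t+1}=\psi_t-\delta(2a_t-a_{t-1}-\rho).$$
Since $\sum_{t=1}^ma_t=m\rho$, the sequence $\psi$ is also $m$-periodic. The recurrence for $\tilde a$ gives $\psi_t=\tilde a_t-\tilde a_{t-1}$ for $1\le t\le K+1$. Hence
$$\psi_{K+2}=-\cos^{K-1}\theta\,\cos(\theta/2)+\delta(\rho\varphi_K+a_K+\rho).$$
This number exceeds $-1$ and equals $-1+O(1/K)$. From $t=K+2$ on, $\psi_t$ increases in equal steps to $\psi_{m+1}=1$. Therefore
$$|\psi_t|<1\quad(K+2\le t\le m),\qquad\bar\psi:=\sum_{t=1}^m\psi_t=O(K). \tag{A3}$$
Fix a constant $H$ with $|\rho\bar\psi|<HK$ for all large $K$.

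*Step 2: staggered copies.* In $\mathbb R^m\times\mathbb R^K$, with $\mathbf 1$ denoting a vector of ones, define
$$x^*=(0,H\mathbf 1),\quad\xi^k=((a_{k+j})_{j=1}^m,0),\quad q^k=\Big((\psi_{k+j})_{j=1}^m,\frac{\rho\bar\psi}{HK}\mathbf 1\Big),\quad d=(\rho\mathbf 1,-H\mathbf 1).$$
Both $q^k$ and $2\xi^k-\xi^{k-1}-x^*-d$ are orthogonal to $d$. Thus the recurrence in (A1) holds with $P$ replaced by $\delta(I-dd^{\mathbb T}/\|d\|^2)$. By (A2) and (A3), exactly $K$ entries of $\xi^{k-1}+q^k$ have magnitude at least one, and they form $\xi^k$.

*Step 3: completion to a projector.* Keep $K$ fixed, and pad these vectors with zeros to length $n+1$. Let $B\in\mathbb R^{n\times(n+1)}$ have orthonormal rows spanning $d^\perp$. With $J=\lceil1/\delta\rceil$, $\delta'=(1-\delta)/J$ and orthogonal $n\times n$ matrices $O_i$, put
$$A=[\sqrt\delta B,\ \sqrt{\delta'}O_1,\ \dots,\ \sqrt{\delta'}O_J].$$
Then $AA^{\mathbb T}=I$ and $P=A^{\mathbb T}A$. For independent Haar matrices $O_i$, the largest entry in the off-diagonal blocks of $P$ tends to zero in probability as $n\to\infty$. Choose $n$ and the $O_i$ so that it is sufficiently small.

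A $2K$-sparse unit vector $x\in\mathbb R^{n+1}$ has
$$\frac{\langle d,x\rangle^2}{\|d\|^2}\le\frac{2K\|d\|_\infty^2}{m\rho^2}=O(1/K),$$
and $\delta'/\delta=1-O(\delta)$. Hence (11) holds with $\varepsilon=O(1/K)=O(\sqrt\delta)$.

Pad $x^*$ and $\xi^k$ with further zeros, and replace $q^k$ by $\delta^{-1/2}A^{\mathbb T}Bq^k$. This vector lies in $\mathrm{range}\,P$, its first block is the former $q^k$, and its other entries have magnitude below one. An element of $\mathrm{range}\,P$ is determined by its first block. So (A1) holds.

Finally, the selected indices are strictly separated from the others along this finite orbit. For a fixed selection $T$, the map $w^k\mapsto w^{k+1}$ is affine with linear part $y\mapsto(I-P)y_T+P(y-y_T)$, which is nonexpansive. All sufficiently close orbits therefore make the same selections forever. □

## Appendix B: Proofs of the lemmas in Sect. 5

### B.1 Proof of Lemma 4

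We use a Gaussian width argument of the kind in [15]. Symmetrization, contraction, Chevet's inequality and Gaussian concentration can be found in [18]. Write $G_{\mathcal J}$ for the selected rows, and put
$$N(a,h)=\sqrt{K\log(3p/K)}\,\|a\|+\sqrt p\,\|h\|.$$
Let $\zeta\sim N(0,\Sigma)$, and let $V$ be the sum of its $K$ largest squared entries. Jensen's inequality gives
$$\exp\big(\mathbb EV/(4K)\big)\le K^{-1}\sum_j\mathbb E\exp(\zeta_j^2/4)\le\sqrt2\,p/K .$$
Also $\mathbb E\|\zeta\|\le\sqrt p$. Hence the set
$$\mathcal T_t=\{\Sigma^{1/2}(a+h):\|a\|_0\le K,\ N(a,h)\le t\}$$
has Gaussian width at most $3t$.

Take $t=\sqrt{n_0}/30$, and consider the $x$ for which $\Sigma^{1/2}x$ is a unit vector in $\mathcal T_t$. By symmetrization and contraction, the supremum of $n_0\sqrt{2/\pi}-\|G_{\mathcal J}x\|_1$ over these $x$ has mean at most $2\sqrt{n_0}\cdot3t=n_0/5$. It is $\sqrt{n_0}$-Lipschitz in the underlying standard Gaussian matrix. Thus $\|G_{\mathcal J}x\|_1\ge n_0/2$ for all these $x$, except with probability $\exp(-cn_0)$. By homogeneity, every $x=a+h$ satisfies
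$$\|x\|_\Sigma\le\frac2{n_0}\|G_{\mathcal J}x\|_1+\frac{30N(a,h)}{\sqrt{n_0}}\le\frac2{n_0}\|G_{\mathcal J}x\|_1+\frac{\sqrt\kappa}4\|a\|+30\sqrt{\frac p{n_0}}\|h\|.$$
Combining this with $\sqrt\kappa\|a\|\le\|x\|_\Sigma+\|h\|$ proves (16).

Next take $t=\sqrt{n_0}$. Chevet's inequality and concentration give $\|G_{\mathcal J}x\|\le5\sqrt{n_0}$ whenever $\Sigma^{1/2}x\in\mathcal T_t$ and $\|x\|_\Sigma\le1$, except with probability $\exp(-n_0/2)$. By homogeneity,
$$\|G_{\mathcal J}x\|\le5\big(\sqrt{n_0}\|x\|_\Sigma+N(a,h)\big),$$
which proves (17). □

### B.2 Proof of Lemma 5

Lemma 4 with $K=r$ and $h=0$ gives $\|G_{\mathcal J}x\|_1\ge cn_0\|x\|_\Sigma$ on $\mathbb R^{S^*}$. Since $\varpi$ is fixed, except with probability $1/p$ every $x\in\mathbb R^{S^*}$ also satisfies
$$|\langle\mathrm{sign}(\varpi),Gx\rangle|\le\sqrt n\,(\sqrt r+\sqrt{2\log p})\|x\|_\Sigma.$$
By the sample size condition, the right-hand side is at most $\frac12\|G_{\mathcal J}x\|_1$. By the separation theorem, $(G^{\mathbb T}\mathrm{sign}(\varpi))_{S^*}=(G^{\mathbb T}h)_{S^*}$ for some $h\in\mathbb R^{\mathcal J}$ with $\|h\|_\infty\le1/2$. So $h-\mathrm{sign}(\varpi)$ is a certificate.

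Let $u^\circ$ be the certificate of least norm, or zero if none exists. It depends only on the columns indexed by $S^*$. Every other column of $G$ is a linear combination of these columns plus an independent Gaussian vector with covariance at most $I$. The linear combination is orthogonal to $u^\circ$. Conditionally on those columns, each $(G^{\mathbb T}u^\circ)_j$ is therefore centered Gaussian with variance at most $n$. A union bound completes the proof. □
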